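# Rescaled Features Count the Exact Memory of Smooth Convex Residual Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that returns the exact optimum after every new observation generally has to store more than that optimum. Jenkinson Alvarez (2026) determined how much more, for a smooth convex nonconstant residual loss, a smooth strongly convex regularizer, unrestricted unweighted real observations, and continuous encoders. With $d$ features, a polynomial loss of degree $D$ needs exactly $r=\binom{d+D}{D}-1$ coordinates, and exactly $r-d$ on histories with a prescribed optimum. For a nonpolynomial loss, neither requirement is finite. We give a shorter proof of the whole classification. Rescaling a feature vector by $t$ multiplies the order-$k$ Taylor coefficients of its loss by $t^k$. As a result, one family of histories has an invertible Jacobian in product form, and fixing the optimum is a linear condition on its parameters. This family gives both counts, for polynomial and nonpolynomial losses alike. For real-analytic losses, it also gives the same counts when features lie in any open ball about zero and labels lie in any open interval.

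## 1 Can a learner's memory be counted directly?

Two histories may share an optimum and still react differently to the next example. Jenkinson Alvarez (2026, Theorems 2 and 3) turns this observation into a classification of smooth convex residual losses: fixed-size continuous memory exists only for polynomials, and prescribing the optimum saves exactly $d$ coordinates.

The original proof passes through the linear space spanned by all loss gradients. It shows that unweighted histories fill open subsets of this space, decides when the space is finite dimensional, and computes its dimension for polynomials. It then bounds the rank lost when each history is corrected to have the prescribed optimum.

We ask instead: *how many Taylor coefficients of the objective can the data move independently?* An exact memory has to determine all of them, so each independent coefficient costs a coordinate. For a single observation, these coefficients are multiples of monomials in the features. Monomials are linearly independent, which gives the count. They are homogeneous, so feature scales can stand in for sample weights. Those of degree one are linear, which makes the optimum easy to hold fixed.

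Section 2 states the classification and recalls the identification step that we keep from the original proof. Section 3 replaces the four arguments above with one computation. Section 4 applies that computation to bounded data.

## 2 Residual losses: the classification

An observation is a pair $z=(x,y)\in\mathbb R^d\times\mathbb R$. A history $h$ is a finite sequence of observations, and $hz$ denotes $h$ followed by $z$. Put

$$
\ell_z(w)=\rho(x^\top w-y),\qquad F_h=R+\sum_{z\in h}\ell_z,\qquad w_h=\arg\min_w F_h(w).
$$

Throughout, $R:\mathbb R^d\to\mathbb R$ is $C^\infty$ and $\lambda$-strongly convex with $\lambda>0$, and $\rho:\mathbb R\to\mathbb R$ is $C^\infty$, convex and nonconstant. (A constant loss never moves the optimum and needs no memory.) Thus $w_h$ is the unique zero of $\nabla F_h$. Knowing all predictions $q^\top w_h$ is the same as knowing $w_h$. Write

$$
G_h=\sum_{z\in h}\nabla\ell_z,\qquad \mathcal G=\operatorname{span}\{\nabla\ell_z:z\in\mathbb R^{d+1}\}.
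$$

A *summary* of dimension $m$ on a family of histories is a map $S$ from that family to $\mathbb R^m$ that is continuous at each fixed length. It is *exact* if $S(h)$, the length of $h$, and $z$ determine $w_{hz}$. The decoding rule may be any function.

A *recurrent state* is a summary of all histories such that $S(h)$ and the length determine $w_h$ and, given $z$, also $S(hz)$. Every recurrent state is exact. A minimum dimension of $\infty$ means that no finite $m$ serves all lengths.

Let $D$ be the degree of $\rho$, with $D=\infty$ if $\rho$ is not a polynomial. Set

$$
r_K(d)=\binom{d+K}{K}-1,\qquad r_\infty(d)=\infty .
$$

**Theorem 1** (Loss classification; Jenkinson Alvarez, 2026, Theorems 2 and 3). *Under the assumptions above:*

*(a) Two histories satisfy $w_{hz}=w_{h'z}$ for every $z$ if and only if $G_h=G_{h'}$. They then have the same optimum after every finite continuation.*

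*(b) On the family of all histories, exact summaries and recurrent states both have minimum dimension $r_D(d)$, and this number equals $\dim\mathcal G$. It is finite precisely when $\rho$ is a polynomial, and is then attained by an additive state.*

*(c) For every $w_0\in\mathbb R^d$, exact summaries on $\{h:w_h=w_0\}$ have minimum dimension $r_D(d)-d$.*

*(d) Summaries of all histories that need only determine $w_h$ have minimum dimension $d$.*

Like the original proof, ours uses the inverse function theorem and one topological fact, recalled in Appendix A:

> **(T)** If a nonempty open subset of $\mathbb R^n$ admits a continuous injection into $\mathbb R^m$, then $m\ge n$.

**One observation tests one gradient value.** This step is due to Jenkinson Alvarez (2026). Fix $\tau$ with $\rho'(\tau)\ne0$. For a history $h$ and a point $w$, define the steering observation

$$
\sigma(h,w)=(x,\;x^\top w-\tau),\qquad x=-\nabla F_h(w)/\rho'(\tau).
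$$

The gradient of its loss at $w$ equals $-\nabla F_h(w)$. Hence, for every history $h'$,

$$
w_{h'\sigma(h,w)}=w\iff G_{h'}(w)=G_h(w). \tag{1}
$$

In particular $w_{h\sigma(h,w)}=w$. If $h$ and $h'$ respond alike to every observation, then (1) gives $G_{h'}(w)=G_h(w)$ for every $w$. Conversely, if $G_h=G_{h'}$, then $F_h-F_{h'}$ is constant, and it stays constant under any common continuation. This proves (a).

For (d), the one-observation history $\sigma(\varnothing,w)$ depends continuously on $w\in\mathbb R^d$ and has optimum $w$. So (T) gives $m\ge d$. The summary $S(h)=w_h$ attains this bound, and is continuous by strong convexity (Appendix A).

## 3 One family of histories gives both counts

We now prove (b) and (c). We may assume $w_0=0$. Indeed, moving the origin to $w_0$ translates $R$ and changes observations by the homeomorphism $(x,y)\mapsto(x,y-x^\top w_0)$.

Fix an integer $K$ with $1\le K\le D$. Let $\alpha$ range over the $n=r_K(d)$ multi-indices with $1\le|\alpha|\le K$. Define vectors $\phi(z),J(h)\in\mathbb R^n$ by

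$$
\phi_\alpha(z)=\partial^\alpha\ell_z(0)=x^\alpha\rho^{(|\alpha|)}(-y),
\qquad J(h)=\sum_{z\in h}\phi(z). \tag{2}
$$

The entries of $J(h)$ are values and derivatives of $G_h$ at zero. By (a), *every exact summary determines $J(h)$* among histories of a given length.

**The vectors $\phi(z)$ span $\mathbb R^n$.** Suppose $\sum_\alpha c_\alpha\phi_\alpha(x,y)=0$ for all $x,y$. Comparing coefficients of $x^\alpha$ gives $c_\alpha\rho^{(|\alpha|)}\equiv0$. Since $|\alpha|\le D$, this derivative is not identically zero, so $c_\alpha=0$. We can therefore choose observations $z_i=(x_i,y_i)$, $1\le i\le n$, for which the matrix $A=(\phi_\alpha(z_i))_{\alpha,i}$ is invertible.

**Rescaling the features moves $J$ in every direction.** Let $z_0=\sigma((z_1,\dots,z_n),0)$. For $t\in\mathbb R^n$, consider the history

$$
h(t)=\bigl((t_1x_1,y_1),\dots,(t_nx_n,y_n),\,z_0\bigr).
$$

The last observation does not depend on $t$. At $\mathbf 1=(1,\dots,1)$ it makes the optimum zero. By (2),

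$$
\boxed{\;J_\alpha(h(t))=\phi_\alpha(z_0)+\sum_{i=1}^n A_{\alpha i}\,t_i^{|\alpha|}.\;} \tag{3}
$$

The Jacobian of (3) at $\mathbf 1$ is $\operatorname{diag}(|\alpha|)\,A$, which is invertible. So $t\mapsto J(h(t))$ is injective on an open ball $U$ about $\mathbf 1$. For any exact summary $S$ of all histories, the continuous map $t\mapsto S(h(t))$ is then injective on $U$. By (T), $m\ge n$.

**Fixing the optimum is a linear condition.** Since $\nabla F_{h(\mathbf 1)}(0)=0$, the rows of (3) with $|\alpha|=1$ give

$$
\nabla F_{h(t)}(0)=\sum_{i=1}^n(t_i-1)\,\rho'(-y_i)\,x_i. \tag{4}
$$

This vector has $d$ entries, so it vanishes on an affine subspace $L$ through $\mathbf 1$ of dimension at least $n-d$. Every $h(t)$ with $t\in L$ has optimum zero. For any exact summary $S$ on $\{h:w_h=0\}$, the map $t\mapsto S(h(t))$ is therefore defined, continuous and injective on $U\cap L$. By (T), $m\ge n-d$.

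Take $K=D$ if $D$ is finite, and let $K\to\infty$ otherwise. This proves the lower bounds in (b) and (c).

**The same vector attains both bounds.** Let $K=D<\infty$. Taylor's formula is then exact:

$$
F_h(w)=R(w)+\sum_\alpha J_\alpha(h)\frac{w^\alpha}{\alpha!}+\text{a constant depending on }h. \tag{5}
$$

Thus $J(h)$ determines $w_h$, and $J(hz)=J(h)+\phi(z)$. So $J$ is an additive recurrent state of dimension $n$. When $w_h=0$, its $d$ first-order entries form the known vector $-\nabla R(0)$. The other $n-d$ entries are then an exact summary.

Finally, consider the linear map $\nabla f\mapsto(\partial^\alpha f(0))_\alpha$ from $\mathcal G$ to $\mathbb R^n$. It is onto for every finite $K\le D$, because the $\phi(z)$ span. It is injective when $K=D<\infty$, by Taylor's formula. Hence $\dim\mathcal G=r_D(d)$, and Theorem 1 is proved. ∎

**An example with exponential loss.** Take $d=1$, $R(w)=w^2/2$, $\rho=\exp$ and $\tau=0$. We may choose $z_i=(i,0)$ for $1\le i\le K$, which gives $z_0=(-K(K+1)/2,\,0)$. The entries of $J$ are the first $K$ power sums of the features. The optimum stays at zero exactly when the features sum to zero. Locally, the other $K-1$ power sums remain free, and an exact summary must retain them all.

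## 4 Bounded observations: the same family still works

Theorem 1 allows arbitrarily large observations, and steering to a distant point may use them. Section 3, however, needs $G_h$ only near the optimum, where steering requires only small features. This gives an extension.

**Proposition 2** (Small features suffice). *Keep the assumptions on $R$ and $\rho$. Let $Y$ be a nonempty open interval. Restrict all observations, past and future, to an open set $\mathcal Z\subset\mathbb R^{d+1}$ containing $\{0\}\times Y$. Let $K\ge1$, and suppose $\rho^{(K)}(-y)\neq0$ for some $y\in Y$.*

*Then exact summaries of all histories need at least $r_K(d)$ coordinates. For every $w_0$, exact summaries on $\{h:w_h=w_0\}$ need at least $r_K(d)-d$. If $\rho$ is real-analytic, the two minimum dimensions are exactly $r_D(d)$ and $r_D(d)-d$.*

For example, $\mathcal Z$ may be $\{\|x\|<\varepsilon,\ |y|<\varepsilon\}$ for any $\varepsilon>0$.

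**The histories fit inside $\mathcal Z$.** The change of variables in Section 3 fixes every $(0,y)$, so we may again assume $w_0=0$. None of $\rho',\dots,\rho^{(K)}$ vanishes identically on $-Y$. We can therefore choose $-\tau$ and all the labels $y_i$ in $Y$.

Multiplying every $x_i$ by a small $s>0$ puts each $z_i$ in $\mathcal Z$ and replaces $A$ by the invertible matrix $\operatorname{diag}(s^{|\alpha|})A$. Now form $z_0=(x_0,-\tau)$ and replace it by $M$ copies of $(x_0/M,-\tau)$, which lies in $\mathcal Z$ for large $M$. This changes only the constant term of (3) and leaves (4) intact.

**The tests fit inside $\mathcal Z$.** The observation $\sigma(h(t),w)$ is continuous in $(t,w)$ and equals $(0,-\tau)\in\mathcal Z$ at $(\mathbf 1,0)$. Shrink $U$ and choose a neighborhood $W$ of zero so that $h(t)$ and $\sigma(h(t),w)$ are allowed for all $t\in U$ and $w\in W$.

Suppose an exact summary agrees on $h(t)$ and $h(t')$, with $t,t'\in U$. By (1), $G_{h(t)}=G_{h(t')}$ on $W$. Hence $J(h(t))=J(h(t'))$, and so $t=t'$. Applying (T) to $U$ and to $U\cap L$ gives the two lower bounds.

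If $\rho$ is real-analytic, the hypothesis holds for every finite $K\le D$. The summaries built from (5) still give the upper bounds. ∎

## 5 Relationship to earlier work

**The classification and the steering observation are prior work.** Theorem 1 and the test (1) belong to Jenkinson Alvarez (2026), whose proof is the only earlier one we know. We also keep that paper's plan of applying (T) to a distinguishable family, its use of a steering observation to set the optimum, and its coefficient state for the upper bounds. Table 1 lists what is replaced.

*Table 1: The two proofs of Theorem 1(b) and (c).*

| Task | Original proof | This proof |
|---|---|---|
| Exclude nonpolynomial losses | Restrict to a line, show that differentiation acts on an invariant space and is similar to its positive multiples, then apply Cayley–Hamilton | Let $K\to\infty$ |
| Count at degree $D$ | Show that translates span all lower degrees and that ridge polynomials span all multivariate polynomials of degree at most $D$ | Count the monomials in (2) |
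| Build an open unweighted family | Compare the span of observation tangents with $\mathcal G$, select independent tangents, then select point evaluations separating them | Read the Jacobian from (3) |
| Fix the optimum | Append a correction that varies with the history, bound the rank it can remove, then extract a smaller family | Solve the $d$ linear equations given by (4) |

**The ingredients have classical sources.** Differentiating a ridge function at zero weight to produce monomials, as in (2), is the device used by Leshno et al. (1993) for universal approximation. Bounding the dimension of a sufficient statistic through the Jacobian of a sum goes back at least to Dynkin (1951); see Barndorff-Nielsen and Pedersen (1968) for continuous statistics. Huggins et al. (2017) use additive monomial statistics for polynomial approximations of log-likelihoods. The original proof draws on the theory of invariant function spaces (Anselone and Korevaar, 1964; Mattner, 2000), which we do not need. Our contribution is to pair Taylor coefficients with feature rescaling, so that the Jacobian factors and the optimum constraint becomes linear.

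**A necessary jet need not be sufficient.** Jenkinson Alvarez (2026, Theorem 5) uses power sums and a Vandermonde Jacobian to show that no finite jet determines future scalar logistic updates. That computation is a one-dimensional relative of (3), put to a different use. There the jet is held fixed. Here it is varied, and our lower bounds use only that an exact summary determines it.

**Scope.** The lower bounds concern exact answers and continuous encoders. Proposition 2 needs features in a neighborhood of zero and labels in an interval, so it does not cover fixed features or discrete labels. The source's finite-bit law and its multi-output ridge, logistic and attention theorems are separate results, which we do not reprove.

**Conclusion.** In the setting of Theorem 1, the data can move every Taylor coefficient of order $1$ through $D$ independently, so an exact memory must hold all of them. Knowing the optimum supplies the $d$ coefficients of order one, and the rest must still be stored.

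## Appendix A: Two standard facts

**The topological fact (T).** Brouwer's invariance of domain states that a continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^n$ has open image (Hatcher, 2002, Theorem 2B.3). If $m<n$, then $\mathbb R^m\times\{0\}$ contains no nonempty open subset of $\mathbb R^n$. This gives (T).

**Existence and continuity of the optimum.** Each $F_h$ is smooth and $\lambda$-strongly convex. It is therefore coercive and has exactly one stationary point, its minimizer. Strong monotonicity of $\nabla F_{h'}$ and the Cauchy–Schwarz inequality give

$$
\lambda\|w_{h'}-w_h\|\le\|\nabla F_{h'}(w_h)\|=\|G_{h'}(w_h)-G_h(w_h)\|.
$$

The right side tends to zero as $h'\to h$ at fixed length, so $h\mapsto w_h$ is continuous. For a polynomial loss and $K=D$, (5) shows that it also tends to zero as $J(h')\to J(h)$. Thus the additive state has a continuous readout on its reachable set.
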